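\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ind}[1]{\mathbbm 1_{\{#1\}}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\lc}{\hat\lambda^{\rm c}}
\newcommand{\lqs}{\hat\lambda^{\rm qs}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Quasi-Spectral Tail Estimation: The cost of discarding the radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-spectral estimator of the tail dependence coefficient averages a function of the ratios $Y/X$ over the observations with large $X$. It has a smaller asymptotic variance than the counting estimator. We show that this gain can cost a power of the sample size. We consider i.i.d.\ pairs with known Pareto margins whose tail copula is approached uniformly at rate $t^\rho$. For estimators that use the $X$-sample and the unordered ratios above $m$ sequentially chosen levels, the minimax rate is $n^{-r_m}$, where $1/r_m=2+1/\rho+1/(2^m-1)$. The constants do not depend on $m$. Thus one level gives $n^{-\rho/(3\rho+1)}$, while $\log_2\log n-O(1)$ levels are necessary and sufficient to reach the rate $n^{-\rho/(2\rho+1)}$ of the counting estimator. We also treat weighted second order conditions, and we give a truncated estimator that avoids the loss.
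\end{abstract}

\section{Introduction}
Let $(X,Y)$ be a nonnegative regularly varying vector with tail index $\alpha$ and equal margins. We want to estimate the tail dependence coefficient
\begin{align*}
\lambda=\lim_{x\to\infty}\pr(Y>x\mid X>x)
\end{align*}
from an i.i.d.\ sample $(X_j,Y_j)$, $j=1,\ldots,n$. With $X_{n:1}\le\cdots\le X_{n:n}$ denoting the order statistics, the usual choice is the \textit{counting estimator}
\begin{align}\label{eq:count}
\lc_k=\frac1k\sum_{j=1}^n\ind{X_j>X_{n:n-k},\,Y_j>X_{n:n-k}}\;.
\end{align}
Given $X>x$, the radius $X/x$ and the ratio $Y/X$ become independent as $x\to\infty$, and the radius has a Pareto limit \cite{BS}. Kulik and Tong \cite{KT} integrate the radius out and obtain the \textit{quasi-spectral estimator}
\begin{align}\label{eq:qs}
\lqs_k=\frac1k\sum_{j=1}^n\left(\frac{Y_j}{X_j}\wedge1\right)^\alpha\ind{X_j>X_{n:n-k}}\;.
\end{align}
Its asymptotic variance never exceeds that of (\ref{eq:count}), and is typically smaller.

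This comparison is made for a common $k$, under a hypothesis that makes both biases negligible. It does not tell us which estimator is more accurate when each has its own best $k$. Nor does it tell us how much could be gained by a better function of the ratios, or by combining several values of $k$. We answer these questions at the level of minimax rates.

Suppose that the margins are standard Pareto with known $\alpha$, and that the tail copula is approached uniformly at rate $t^\rho$, where $t$ is the tail probability. The benchmark is then the rate $n^{-\rho/(2\rho+1)}$ of Drees and Huang \cite{DH}, which (\ref{eq:count}) attains. Consider an estimator that sees the whole $X$-sample and, for $m$ levels of its choice, the unordered ratios $Y_j/X_j$ of the observations whose $X_j$ exceeds the level. Each level may depend on everything seen before. We prove that the best rate for such estimators is
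\begin{align}\label{eq:intro-rate}
n^{-r_m}\;,\qquad \frac1{r_m}=2+\frac1\rho+\frac1{2^m-1}\;,
\end{align}
with upper and lower constants that are free of $n$ and $m$. For $\rho=1$ the exponents are $1/4$, $3/10$, $7/22,\ldots$, against $1/3$ for counting.

The estimator (\ref{eq:qs}) uses one level and attains $n^{-r_1}=n^{-\rho/(3\rho+1)}$. So it is polynomially slower than counting in the worst case, and no other treatment of the same ratios can improve its rate. To close the gap one needs $\log_2\log n-O(1)$ levels. For (\ref{eq:qs}) the loss already occurs at a single explicit distribution, for every deterministic $k$.

We prove these results for a family of second order conditions with a weight of exponent $\beta\in[0,1]$ near the axes, the uniform condition being $\beta=0$. A hierarchy like (\ref{eq:intro-rate}) holds for $\beta<\rho$, whereas for $\beta>\rho$ the estimator (\ref{eq:qs}) is rate optimal. Finally, we show that keeping one indicator per exceedance restores the optimal rate at an arbitrarily small cost in variance.

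The structure of the limit law has also been used to reduce variance in \cite{DSW} and \cite{DJN} for time series, and in \cite{OW} for extremal coefficients. These papers compare limiting variances. The closest lower bounds that we know of are those of \cite{DH} and \cite{ZBMNW}, and both concern estimators with access to the full sample. In \cite{ZBMNW} the empirical angular measure is found to be suboptimal in part of the range of a linear factor model, where a faster estimator exploits the factor structure. In \cite{BVZ} it is shown that block maxima and threshold methods can have different second order parameters. Our bound is of another kind. It holds in a nonparametric model, for all estimators built from a given summary of the data, and it is polynomially larger than the bound of \cite{DH} for every fixed $m$.

Two ideas in the proof come from elsewhere. The information left in two samples after their pairing is erased was computed by Bai and Hsing \cite{BH}; see also \cite{JWX}. A doubling recursion for the exponents, an iterated logarithm, and a pigeonhole argument against adaptively chosen grids are familiar from batched bandit problems \cite{PRCS,GHRZ}.

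Section \ref{sec:prel} defines the model and the estimators. The minimax theorem is stated in Section \ref{sec:minimax}. Section \ref{sec:qs} deals with (\ref{eq:qs}) and its truncated version. The proofs are collected in Section \ref{sec:tech}, and Section \ref{sec:comments} lists extensions and what remains open.

\section{Preliminaries}\label{sec:prel}
From now on $\pr(X>x)=\pr(Y>x)=x^{-\alpha}$ for $x\ge1$, and $\alpha>0$ is known. We write
\begin{align*}
U=X^{-\alpha}\;,\qquad V=Y^{-\alpha}\;,\qquad W=(Y/X)^\alpha=U/V\;,
\end{align*}
and $C(u,v)=\pr(U\le u,V\le v)$. The variables $U$ and $V$ are uniform on $(0,1)$, and $X_j>X_{n:n-k}$ is the same as $U_j<U_{n:k+1}$. Always $1\le k\le n-1$. The letters $c$ and $K$ denote positive constants that depend only on the parameters $(\rho,\beta,L)$ introduced below, and they may change from line to line.

\subsection{Quasi-spectral representation}
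The vector $(X,Y)$ is regularly varying if and only if the tail copula $R(u,v)=\lim_{t\to0}C(tu,tv)/t$ exists for all $u,v\ge0$. In that case the law of $W$ given $U<t$ converges weakly, as $t\to0$, to the law of a finite random variable $Z\ge0$, and
\begin{align}\label{eq:R}
R(u,v)=\E[u\wedge vZ]\;,\qquad \lambda=R(1,1)=\E[Z\wedge1]\;.
\end{align}
This is \cite[Proposition 1 and Corollary 2]{KT}, where $Z$ is called $\Theta_2^\alpha$.

\subsection{Second order condition}
\begin{definition}
Let $\rho>0$, $\beta\in[0,1]$ and $L>0$. The class $\cP=\cP(\rho,\beta,L)$ consists of the regularly varying laws with the above margins such that, for $u,v\in(0,1]$,
\begin{align}\label{eq:soc}
|C(u,v)-R(u,v)|\le L\,\omega(u,v)\;,\qquad \omega(u,v)=(u\wedge v)^\beta(u\vee v)^{1+\rho-\beta}\;.
\end{align}
\end{definition}
For $\beta=0$ this is the standard requirement
\begin{align*}
\sup_{u,v\le1}|t^{-1}C(tu,tv)-R(u,v)|\le Lt^\rho\;,\qquad 0<t\le1\;.
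\end{align*}
The class shrinks as $\beta$ grows. A weight of this type is used in \cite{CEHZ}. Since $\beta\le1$,
\begin{align}\label{eq:omega}
(u\wedge v)\ind{u\vee v>a}\le a^{-\rho}\omega(u,v)\;,\qquad a>0\;.
\end{align}

\subsection{Estimators based on $m$ levels}
Let $\boldsymbol U=(U_1,\ldots,U_n)$. For $t\in(0,1]$ define the point measure
\begin{align*}
N(t)=\sum_{j=1}^n\delta_{W_j}\ind{U_j<t}\;.
\end{align*}
It lists the ratios of the observations with $X_j>t^{-1/\alpha}$, without saying which ratio belongs to which observation.
\begin{definition}\label{def:level}
An estimator $\hat\lambda$ is an \emph{$m$-level estimator} if there are random levels $\tau_1,\ldots,\tau_m\in(0,1]$ such that
\begin{enumerate}
\item each $\tau_l$ is a measurable function of $\boldsymbol U$, $N(1)$ and $N(\tau_1),\ldots,N(\tau_{l-1})$;
\item $\hat\lambda$ is a measurable function of $\boldsymbol U$, $N(1)$ and $N(\tau_1),\ldots,N(\tau_m)$.
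\end{enumerate}
\end{definition}
The estimator (\ref{eq:qs}) is a one-level estimator with $\tau_1=U_{n:k+1}$. It remains one if $\alpha$ is replaced by a Hill estimator computed from the $X$-sample, or if $k$ is chosen from that sample. Any method that averages, extrapolates or selects among the values of (\ref{eq:qs}) at $m$ choices of $k$, using only these values, is an $m$-level estimator. The counting estimator needs the radius and the ratio of the same observation, which $N(t)$ does not provide.

\section{Minimax rates for $m$ levels}\label{sec:minimax}
Put $r_\infty=\rho/(2\rho+1)$. We first record the benchmark. The exponent is due to \cite{DH}. A short proof for our classes is included in Section \ref{sec:proof-bench}, because the main theorem uses it.
\begin{proposition}\label{prop:bench}
Let $\rho,L>0$ and $\beta\in[0,1]$. For every $n\ge1$ and every estimator $\hat\lambda$,
\begin{align*}
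\sup_{\cP}\pr\left(|\hat\lambda-\lambda|\ge cn^{-r_\infty}\right)\ge1/4\;.
\end{align*}
If $k\asymp n^{2r_\infty}$, then $\sup_{\cP}\E[(\lc_k-\lambda)^2]=O(n^{-2r_\infty})$.
\end{proposition}

Assume now that $\beta<\rho$, and let $\kappa=1-\beta/\rho\in(0,1]$. Define
\begin{align}\label{eq:gamma}
\gamma_0=0\;,\qquad \kappa\gamma_{i+1}=2\gamma_i+1\;,\qquad\mbox{that is,}\quad \gamma_i=\frac{(2/\kappa)^i-1}{2-\kappa}\;,
\end{align}
and
\begin{align*}
r_m=\left(2+\frac1\rho+\frac1{\gamma_m}\right)^{-1}\;,\qquad m\ge1\;.
\end{align*}
We have $\gamma_i\ge i$ and $r_1=\rho/(3\rho+1-\beta)$. If $\beta=0$, then $\gamma_m=2^m-1$, as in (\ref{eq:intro-rate}). Set
\begin{align}\label{eq:Q}
\delta=n^{-r_m}\;,\qquad Q=n\delta^{2+1/\rho}=\delta^{-1/\gamma_m}\ge1\;,\qquad B=2^{3+\rho+1/\rho}\;.
\end{align}
The optimal estimator cuts the function $w\wedge1$ into layers
\begin{align*}
\phi_{z,z'}(w)=w\wedge z'-w\wedge z
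\end{align*}
and gives each layer its own level. With $z_i=B^{-i}Q^{-\gamma_i}$ and $t_i=(2^{-i}\delta)^{1/\rho}z_i^\kappa$, let
\begin{align}\label{eq:multi}
\hat\lambda^{[m]}=\sum_{i=1}^m\frac1{nt_i}\sum_{j=1}^n\phi_{z_i,z_{i-1}}(W_j)\ind{U_j<t_i}\;.
\end{align}
This is an $m$-level estimator whose levels are deterministic. We can now state our main theorem, which is proved in Sections \ref{sec:proof-upper} and \ref{sec:proof-lower}.
\begin{theorem}\label{theo:main}
Let $\rho,L>0$, $\beta\in[0,1]$ and $\beta<\rho$. There are constants $c,K>0$, depending only on $(\rho,\beta,L)$, such that for all $n\ge1$ and $m\ge1$:
\begin{enumerate}
\item[(i)] every $m$-level estimator satisfies
\begin{align*}
\sup_{\cP}\pr\left(|\hat\lambda-\lambda|\ge cn^{-r_m}\right)\ge1/4\;;
\end{align*}
\item[(ii)] the estimator (\ref{eq:multi}) satisfies
\begin{align*}
\sup_{\cP}\E\left[(\hat\lambda^{[m]}-\lambda)^2\right]\le Kn^{-2r_m}\;.
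\end{align*}
\end{enumerate}
\end{theorem}
Since the constants do not depend on $m$, we can let $m$ grow with $n$.
\begin{corollary}\label{cor:loglog}
Under the assumptions of Theorem \ref{theo:main}, there exist $m_n$-level estimators with $\sup_{\cP}\E[(\hat\lambda_n-\lambda)^2]=O(n^{-2r_\infty})$ if and only if
\begin{align*}
\liminf_{n\to\infty}\left\{m_n-\frac{\log\log n}{\log(2/\kappa)}\right\}>-\infty\;.
\end{align*}
\end{corollary}
\begin{proof}
We have $r_\infty-r_m=r_\infty r_m/\gamma_m$ and $r_1\le r_m\le r_\infty$. Hence $n^{r_\infty-r_{m_n}}$ is bounded if and only if $(\log n)/\gamma_{m_n}$ is bounded. Moreover $\gamma_m\asymp(2/\kappa)^m$.
\end{proof}
\begin{remark}{\rm
Here is an informal explanation of (\ref{eq:gamma}). At level $t$, the ratios of size about $w$ contribute a standard deviation of up to $w/\sqrt{nt}$. They come from points with $V\approx t/w$, which are less extreme in $Y$ than in $X$, and so they contribute a bias of up to $t^\rho w^{\beta-\rho}$. To reach accuracy $\delta$ we need, for every $w\in[\delta,1]$, a level between $w^2/(n\delta^2)$ and $\delta^{1/\rho}w^\kappa$. A level that serves $w$ also serves the smaller ratios down to $(w^2/Q)^{1/\kappa}$, but no further. Starting from $w=1$, after $m$ steps we reach $Q^{-\gamma_m}$, and this has to be of order $\delta$.
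}\end{remark}

\section{The quasi-spectral estimator}\label{sec:qs}
The three results of this section are proved in Section \ref{sec:proof-qs}. Let $\rho'=\rho/(1+\rho-\beta)$ if $\beta<\rho$, and $\rho'=\rho$ if $\beta>\rho$.
\begin{proposition}\label{prop:qs}
Let $\rho,L>0$, $\beta\in[0,1]$ and $\beta\ne\rho$. Then
\begin{align*}
\sup_{\cP}\E\left[(\lqs_k-\lambda)^2\right]\le K\left\{k^{-1}+(k/n)^{2\rho'}\right\}\;.
\end{align*}
With $k\asymp n^{2\rho'/(2\rho'+1)}$, the right-hand side is of order $n^{-2r_1}$ if $\beta<\rho$, and of order $n^{-2r_\infty}$ if $\beta>\rho$.
\end{proposition}
So $\lqs_k$ has the best rate among one-level estimators when $\beta<\rho$, and among all estimators when $\beta>\rho$.

\subsection{An explicit example}
Let $\beta<\rho\wedge1$ and $q=1+\rho/(1-\beta)$. Draw $V$ uniformly from $(0,1)$ and put
\begin{align}\label{eq:example}
U=\begin{cases}V^q/q&\mbox{with probability }V^{q-1}\;,\\ 1-V+V^q/q&\mbox{otherwise}\;.\end{cases}
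\end{align}
Let $P_*$ be the law under which $(U,V)$ follows (\ref{eq:example}) with probability $p=\min\{1/2,Lq^{-\rho}\}$, and $U=V$ is uniform with probability $1-p$. Under $P_*$, a large value of $X$ comes either with $Y=X$ or with $Y$ proportional to $X^{1/q}$. The second component is a conditional extreme value model in the sense of \cite{HR}.
\begin{proposition}\label{prop:example}
Let $\rho,L>0$ and $0\le\beta<\rho\wedge1$. Then $P_*\in\cP$, $\lambda=1-p$, and under $P_*$, for all $n\ge2$ and all deterministic $k$,
\begin{align*}
\E[\lqs_k]-\lambda\ge c(k/n)^{\rho'}\;,\qquad \E\left[(\lqs_k-\lambda)^2\right]\ge cn^{-2r_1}\;.
\end{align*}
\end{proposition}
At this fixed law, the ratio of the best mean squared errors of $\lqs_k$ and $\lc_k$ grows at least like $n^{2(r_\infty-r_1)}$. There is no conflict with the limit theorem of \cite{KT}. Rather, the bias of $\lqs_k$ is $o(k^{-1/2})$ only if $k=o(n^{2r_1})$, while $k=o(n^{2r_\infty})$ is enough for counting.

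\subsection{A truncated estimator}
The loss disappears if we drop the exceedances whose $Y_j$ is far below the level and reweight the others. For $z\in(0,1]$ let
\begin{align*}
\hat\lambda_{k,z}=\frac1k\sum_{j=1}^n\{(W_j\wedge1)\vee z\}\ind{X_j>X_{n:n-k},\,Y_j>z^{1/\alpha}X_{n:n-k}}\;.
\end{align*}
This equals $\lc_k$ for $z=1$ and tends to $\lqs_k$ as $z\to0$.
\begin{proposition}\label{prop:trunc}
Let $\rho,L>0$, $\beta=0$ and $z\in(0,1]$. Then
\begin{align*}
\sup_{\cP}\E\left[(\hat\lambda_{k,z}-\lambda)^2\right]\le K\left\{k^{-1}+z^{-2\rho}(k/n)^{2\rho}\right\}\;.
\end{align*}
If $z$ and the law in $\cP$ are fixed, $k\to\infty$ and $k=o(n^{2r_\infty})$, then $\sqrt k(\hat\lambda_{k,z}-\lambda)$ converges to a centered normal law with variance
\begin{align*}
\var(Z\wedge1)+\E[Z(z-Z)_+]\le\var(Z\wedge1)+z^2/4\;.
\end{align*}
\end{proposition}
Here $\var(Z\wedge1)$ is the limiting variance of $\lqs_k$, and $z=1$ gives the variance $\lambda(1-\lambda)$ of $\lc_k$.

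\section{Technical Details}\label{sec:tech}
We begin with a bound for the bias of one layer. Let $\Delta=C-R$. For $y>1\ge u$ we have $0\le R(u,y)\le u=C(u,y)$. Together with (\ref{eq:soc}) this gives
\begin{align}\label{eq:Delta}
|\Delta(u,y)|\le(L\vee1)\,u^\beta y^{1+\rho-\beta}\;,\qquad 0<u\le y\wedge1\;.
\end{align}
\begin{lemma}\label{lem:bias}
For every law in $\cP$, $0<t\le1$ and $0\le z<z'\le1$,
\begin{align*}
\left|\E[\phi_{z,z'}(W)\mid U<t]-\E[\phi_{z,z'}(Z)]\right|\le
\begin{cases}Kt^\rho z^{\beta-\rho}&\mbox{if }\beta<\rho\mbox{ and }z>0\;,\\ Kt^\rho&\mbox{if }\beta>\rho\;.\end{cases}
\end{align*}
\end{lemma}
\begin{proof}
For $u>0$ and $v\in(0,\infty]$, direct integration shows that
\begin{align*}
\phi_{z,z'}(u/v)=\int_0^\infty uy^{-2}\ind{zy<u\le z'y,\;v\le y}\,\rmd y\;.
\end{align*}
We integrate this over $\{u\le t\}$ with respect to two measures. The first is the law of $(U,V)$. The second is the image of ${\rm Leb}\otimes{\rm law}(Z)$ under $(u,w)\mapsto(u,u/w)$, whose distribution function is $R$ by (\ref{eq:R}). By Fubini's theorem, the difference to be bounded equals
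\begin{align*}
\frac1t\int_0^{t/z}y^{-2}\int_{(zy,\,z'y\wedge t]}u\,\Delta(\rmd u,y)\,\rmd y\;.
\end{align*}
After integration by parts, the inner integral is at most $2(t\wedge y)\sup_{u\le t\wedge y}|\Delta(u,y)|$ in absolute value. Hence (\ref{eq:Delta}) gives the bound
\begin{align*}
\frac{2(L\vee1)}t\int_0^{t/z}(t\wedge y)^{1+\beta}y^{\rho-\beta-1}\,\rmd y\;.
\end{align*}
If $\beta<\rho$, bound $t\wedge y$ by $t$ and integrate. If $\beta>\rho$, extend the integral to $(0,\infty)$ and split it at $y=t$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}(ii)}\label{sec:proof-upper}
Since $z_0=1$, we have
\begin{align*}
\lambda=\sum_{i=1}^m\E[\phi_{z_i,z_{i-1}}(Z)]+\E[Z\wedge z_m]\;,
\end{align*}
and the last term is at most $z_m\le Q^{-\gamma_m}=\delta$. By Lemma \ref{lem:bias}, the $i$th term of (\ref{eq:multi}) has bias at most $Kt_i^\rho z_i^{\beta-\rho}=K2^{-i}\delta$. By (\ref{eq:gamma}) and (\ref{eq:Q}), its variance is at most
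\begin{align*}
\frac{z_{i-1}^2}{nt_i}=B^2\left(2^{1/\rho}B^{\kappa-2}\right)^i\frac{Q^{\kappa\gamma_i-2\gamma_{i-1}}}{n\delta^{1/\rho}}
=B^2\left(2^{1/\rho}B^{\kappa-2}\right)^i\delta^2\le B^24^{-i}\delta^2\;.
\end{align*}
By Minkowski's inequality, the root mean squared error is at most $(1+K+B)\delta$. \qed

\subsection{A family of distributions}\label{sec:family}
The lower bounds need laws with different values of $\lambda$ and the same margins of $U$ and $V$, which differ only in how radii and ratios are paired, apart from a few very extreme points. In this subsection $\beta\in[0,1]$ is arbitrary.

Let $\theta=\min\{1/8,L/(18\cdot4^\rho)\}$. Take $m\ge0$, $\epsilon>0$ and $w_0,\ldots,w_m\in(0,1]$. Define
\begin{align}\label{eq:param}
h_i=\theta2^{-(1+\rho)i}\;,\quad a_i=2^{-i-1}\;,\quad \eta_i=\frac\epsilon{h_iw_i}\;,\quad
b_i=\left(\frac{2^i\epsilon w_i^{\rho-\beta}}\theta\right)^{1/\rho}\;,
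\end{align}
and assume that
\begin{align}\label{eq:admissible}
\eta_i\le1\;,\qquad b_i\le\min\{w_i/2,a_i\}\;,\qquad i=0,\ldots,m\;.
\end{align}
Let
\begin{align*}
f_i=\mathbbm 1_{(0,b_i/2]}-\mathbbm 1_{(b_i/2,b_i]}\;,\qquad g=\mathbbm 1_{(1,3/2]}-\mathbbm 1_{(3/2,2)}\;.
\end{align*}
For $\sigma\in\{-1,0,1\}^{m+1}$ we introduce points of types $\mathsf X_i$ and $\mathsf Y_i$, $i=0,\ldots,m$. They have latent coordinates $(s,\zeta)$, with $1<\zeta<2$, and the following sub-probability densities.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
type & range of $s$ & density of $(s,\zeta)$ & $U$ & $V$ & $W$\\ \hline
$\mathsf X_i$ & $(0,w_i/2]$ & $h_i\{1+\sigma_i\eta_if_i(s)g(\zeta)\}$ & $s$ & $\zeta s/w_i$ & $w_i/\zeta$\\
$\mathsf Y_i$ & $(0,b_i]$ & $h_i\{1-\sigma_i\eta_if_i(s)g(\zeta)\}$ & $a_i\zeta$ & $\zeta s/w_i$ & $a_iw_i/s$
\end{tabular}
\end{center}
For each type, $U$ determines one latent coordinate and $W$ determines the other. Let $\mu_\sigma$ be the sum over all these types of the induced measures of $(U,V)$ on $(0,1)^2$.

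The first margin $\mu^{(1)}$ of $\mu_\sigma$ does not depend on $\sigma$, since $\int f_i=\int g=0$. Neither does the second margin $\mu^{(2)}$, since $V$ is the same function of $(s,\zeta)$ for $\mathsf X_i$ and $\mathsf Y_i$ and the two perturbations cancel. For $\sigma=0$, each of the types $\mathsf X_i$, $\mathsf Y_i$ contributes a density of at most $h_i$ to each margin. So both margins have densities bounded by $2\sum_ih_i\le4\theta$.

The measures $8\theta\,{\rm Leb}-\mu^{(1)}$ and $8\theta\,{\rm Leb}-\mu^{(2)}$ on $(0,1)$ are therefore nonnegative, with a common mass $M\ge4\theta$. Call their distribution functions $F_1$ and $F_2$. Let $\nu$ be their countermonotone coupling, that is, the measure with distribution function $(F_1(u)+F_2(v)-M)_+$. With $\mu_{\rm diag}$ the law of $(U,U)$ for a uniform $U$, put
\begin{align*}
P_\sigma=\mu_\sigma+\nu+(1-8\theta)\mu_{\rm diag}\;.
\end{align*}
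This is a probability measure with uniform margins. Points from the last two terms are said to be of type $\mathsf O$. Their law does not depend on $\sigma$.
\begin{lemma}\label{lem:family}
Under (\ref{eq:admissible}), $P_\sigma\in\cP$, and its tail dependence coefficient is
\begin{align*}
\lambda_\sigma=\lambda_0+\epsilon\log(9/8)\sum_{i=0}^m\sigma_i\;.
\end{align*}
\end{lemma}
\begin{proof}
Write $x_i=x_i(\zeta)=u\wedge(w_iv/\zeta)$ and define
\begin{align}\label{eq:Rsigma}
R_\sigma(u,v)=(1-8\theta)(u\wedge v)+\sum_{i=0}^mh_i\int_1^2\{1+\sigma_i\eta_ig(\zeta)\}\,x_i\,\rmd\zeta\;.
\end{align}
We compare $R_\sigma(u,v)$ with the $P_\sigma$-mass of $[0,u]\times[0,v]$, for $u,v\le1$. The diagonal part matches the first term exactly.

The $\nu$-mass is at most $8\theta(u\wedge v)$, and it is zero if $u\vee v\le1/4$. By (\ref{eq:omega}) it is at most $8\cdot4^\rho\theta\,\omega$.

The mass of type $\mathsf Y_i$ is at most $2h_i(u\wedge v)$, and it is zero if $u\le a_i$. So it is at most $2h_ia_i^{-\rho}\omega=2^{1+\rho}\theta2^{-i}\omega$.

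The mass of type $\mathsf X_i$ equals
\begin{align*}
h_i\int_1^2\left\{x_i\wedge\frac{w_i}2+\sigma_i\eta_ig(\zeta)\int_0^{x_i}f_i(s)\,\rmd s\right\}\rmd\zeta\;.
\end{align*}
Its distance from the $i$th term of (\ref{eq:Rsigma}) is at most
\begin{align*}
\int_1^2\left\{h_ix_i\ind{x_i>w_i/2}+2h_i\eta_ix_i\ind{x_i>b_i/2}\right\}\rmd\zeta\;.
\end{align*}
Note that $x_i\le u\wedge v$ and $x_i\le w_iv$. The first indicator forces $v>1/2$, so the first summand is at most $2^\rho h_i\omega$. The second is at most
\begin{align*}
2^{1+\rho}h_i\eta_ib_i^{-\rho}x_i^{1+\rho}\le2^{1+\rho}h_i\eta_ib_i^{-\rho}w_i^{1+\rho-\beta}\omega=2^{1+\rho}\theta2^{-i}\omega\;.
\end{align*}
The sum of all these bounds is at most $(8\cdot4^\rho+10\cdot2^\rho)\theta\omega\le L\omega$. As $R_\sigma$ is homogeneous of order one, it is the tail copula of $P_\sigma$, and (\ref{eq:soc}) holds. Finally, for $u=v=1$ we have $x_i=w_i/\zeta$, while $h_i\eta_iw_i=\epsilon$ and $\int_1^2g(\zeta)\zeta^{-1}\rmd\zeta=\log(9/8)$.
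\end{proof}
Below, $\pr_\sigma$ is the law of $n$ independent points from $P_\sigma$, together with their types and latent coordinates. We repeatedly use the inequality ${\rm TV}\le\frac12\sqrt{\chi^2}$ between the total variation distance and the $\chi^2$-divergence.

\subsection{Proof of Proposition \ref{prop:bench}}\label{sec:proof-bench}
Take $m=0$, $w_0=1$ and $\epsilon=c_0n^{-r_\infty}$ in Section \ref{sec:family}. Condition (\ref{eq:admissible}) holds for small $c_0$. The $\chi^2$-divergence of $\pr_{\pm1}$ from $\pr_0$ is
\begin{align*}
(1+2h_0b_0\eta_0^2)^n-1\le\exp\left(2\theta^{-1-1/\rho}c_0^{2+1/\rho}\right)-1\;,
\end{align*}
which is at most $1/4$ for small $c_0$. Then ${\rm TV}(\pr_1,\pr_{-1})\le1/2$. The two events $\{|\hat\lambda-\lambda_{\pm1}|<\epsilon\log(9/8)\}$ are disjoint, so their probabilities under $\pr_1$ and $\pr_{-1}$ respectively add up to at most $3/2$. One of them is therefore at most $3/4$.

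The upper bound is the case $z=1$ of Proposition \ref{prop:trunc}, because $\cP(\rho,\beta,L)\subseteq\cP(\rho,0,L)$. \qed

\subsection{Proof of Theorem \ref{theo:main}(i)}\label{sec:proof-lower}
The next lemma is the rank one case of the second moment computation in \cite{BH}; see also \cite[Theorem 1]{JWX}. We give the short proof.
\begin{lemma}\label{lem:broken}
Let $(S_j,T_j)$, $j=1,\ldots,N$, be i.i.d.\ with density $1+\eta f(s)g(t)$ with respect to a product of two probability measures. Assume that $|\eta|<1$, and that $f$ and $g$ take values $\pm1$ and have mean zero under these measures. Let $\Lambda$ be the likelihood ratio, relative to $\eta=0$, of the observation $(S_1,\ldots,S_N,\sum_j\delta_{T_j})$. Then $\E_0[\Lambda^2]\le(1-\eta^2)^{-1}$.
\end{lemma}
\begin{proof}
Let $e_l$ and $e_l'$ be the elementary symmetric polynomials of degree $l$ in $(f(S_j))_j$ and in $(g(T_j))_j$. Averaging over the permutations $\pi$ of $\{1,\ldots,N\}$,
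\begin{align*}
\Lambda=\frac1{N!}\sum_\pi\prod_{j=1}^N\{1+\eta f(S_j)g(T_{\pi(j)})\}=\sum_{l=0}^N\eta^l\binom Nl^{-1}e_le_l'\;.
\end{align*}
For $\eta=0$ the two families are independent, each is orthogonal, and $\E_0[e_l^2]=\E_0[e_l'^2]=\binom Nl$. Hence $\E_0[\Lambda^2]=\sum_{l=0}^N\eta^{2l}$.
\end{proof}

Recall (\ref{eq:Q}) and let $Q_0=2^{2+1/\rho}B$. If $Q<Q_0$, then $\delta=(Q/n)^{r_\infty}\le Q_0^{r_\infty}n^{-r_\infty}$, and the claim follows from Proposition \ref{prop:bench}. We thus assume $Q\ge Q_0$.

\medskip\noindent\textit{Step 1: parameters.} Fix $c_0>0$, depending only on $\rho$ and $L$, such that
\begin{align*}
c_0/\theta\le\min\{1/12,2^{-\rho}\}\;,\qquad c_0^{2+1/\rho}\theta^{-1-1/\rho}2^{1/\rho}B\le1/144\;.
\end{align*}
In Section \ref{sec:family} take $\epsilon=c_0\delta$ and $w_i=B^iQ^{-\gamma_i}$. We also define $w_{m+1}$ and $b_{m+1}$ by the same formulas. Since $\gamma_i\ge i$ and $Q\ge B$, we have $w_i\le1$.

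Let $0\le i\le m$. As $\delta Q^{\gamma_i}\le1$,
\begin{align}\label{eq:eta}
\eta_i=\frac{c_0}\theta\,\delta Q^{\gamma_i}\left(\frac{2^{1+\rho}}B\right)^i\le\frac{c_0}\theta\,2^{-i}\le\frac{2^{-i}}{12}\;.
\end{align}
Since $\beta\le1$, we have $(b_i/w_i)^\rho=2^i\epsilon/(\theta w_i^\beta)\le\eta_i\le2^{-\rho}$, so that $b_i\le w_i/2$. Next, $\kappa(\gamma_{i+1}-\gamma_i)\ge1$, $\delta\le Q^{-m}$ and $Q\ge2^\rho$. These give
\begin{align}\label{eq:order}
\frac{b_{i+1}}{b_i}\le\frac{2^{1/\rho}B}Q\le\frac14\;,\qquad
b_0=\left(\frac{c_0\delta}\theta\right)^{1/\rho}\le\frac{Q^{-m/\rho}}2\le a_m\;.
\end{align}
In particular (\ref{eq:admissible}) holds. Finally, by (\ref{eq:gamma}) and (\ref{eq:Q}) the powers of $Q$ cancel in
\begin{align}\label{eq:info}
nb_{i+1}h_i\eta_i^2=c_0^{2+1/\rho}\theta^{-1-1/\rho}2^{1/\rho}B^\kappa\left(2^{1+\rho+1/\rho}B^{\kappa-2}\right)^i\le\frac{4^{-i}}{144}\;.
\end{align}
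Define the windows
\begin{align*}
H_i=(b_{i+1},b_i)\cup(a_i,2a_i)\;,\qquad i=0,\ldots,m\;.
\end{align*}
By (\ref{eq:order}) these $m+1$ sets are pairwise disjoint. We show that $\sigma_i$ is almost invisible unless a level falls in $H_i$.

\medskip\noindent\textit{Step 2: information about one sign.} Fix $i$ and let $I_i=(b_{i+1},b_i-b_{i+1}]$. This interval is symmetric about $b_i/2$, so $f_i$ has mean zero on it. Divide the sample into four groups:
\begin{enumerate}
\item points of type $\mathsf X_i$ with $s\in I_i$;
\item points of type $\mathsf Y_i$;
\item points of type $\mathsf X_i$ with $s\in(0,b_i]\setminus I_i$;
\item all other points.
\end{enumerate}
Let $\cF_i$ be the $\sigma$-field generated by the group of each index $j$, the vector $\boldsymbol U$, the values $W_j$ for $j$ in groups 3 and 4, and the two point measures $\sum\delta_{W_j}$ taken over group 1 and over group 2.

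The probabilities of the groups do not depend on $\sigma_i$, because $\int g=0$. Given the memberships, the points are independent, and the law of those in group 4 does not depend on $\sigma_i$. In groups 1, 2 and 3, the pair $(s,\zeta)$ has density $1\pm\sigma_i\eta_if_i(s)g(\zeta)$ with respect to the uniform law on a product set. In group 1 we observe each $s_j$ and the unordered $\zeta_j$. In group 2 we observe each $\zeta_j$ and the unordered $s_j$. Lemma \ref{lem:broken} applies to both groups. In group 3 we observe both coordinates, and the size $n_3$ of this group is binomial with parameters $n$ and $2b_{i+1}h_i$.

Let $\sigma\in\{-1,1\}^{m+1}$, and let $\Lambda_i$ be the likelihood ratio on $\cF_i$ of $\pr_\sigma$ with respect to the law obtained by setting $\sigma_i=0$. Put $y=4^{-i}/144$. By (\ref{eq:eta}) and (\ref{eq:info}), the second moment of $\Lambda_i$ under the latter law is at most
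\begin{align*}
(1-\eta_i^2)^{-2}\,\E\left[(1+\eta_i^2)^{n_3}\right]\le(1-y)^{-2}e^{2y}\le e^{6y}\le1+9y\;.
\end{align*}
So the total variation distance on $\cF_i$ is at most $\frac32\sqrt y=2^{-i}/8$. Write $\sigma^i$ for $\sigma$ with its $i$th sign reversed. The triangle inequality gives
\begin{align}\label{eq:tv}
\sup_{A\in\cF_i}|\pr_\sigma(A)-\pr_{\sigma^i}(A)|\le2^{-i}/4\;.
\end{align}

\medskip\noindent\textit{Step 3: adaptive levels.} If $t\notin H_i$, then either all or none of the points of group 1 have $U_j<t$, and the same is true for group 2. Hence the whole function $t\mapsto N(t)\ind{t\notin H_i}$ is $\cF_i$-measurable. So is $N(1)$, as $1\notin H_i$.

Fix an $m$-level estimator. Run it a second time, with $N(t)\ind{t\notin H_i}$ in place of $N(t)$. The levels and the output of the second run are $\cF_i$-measurable. By induction, the two runs choose the same levels up to and including the first one that lies in $H_i$. Therefore the event
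\begin{align*}
E_i=\{\tau_l\notin H_i\mbox{ for all }l=1,\ldots,m\}
\end{align*}
belongs to $\cF_i$. On $E_i$ the two runs coincide, so there $\tau_1,\ldots,\tau_m$ and $\hat\lambda$ agree with $\cF_i$-measurable random variables. It follows that
\begin{align*}
A_i=E_i\setminus(E_0\cup\cdots\cup E_{i-1})\in\cF_i\;.
\end{align*}
Since $m$ levels cannot meet $m+1$ disjoint windows, $A_0,\ldots,A_m$ form a partition of the sample space.

\medskip\noindent\textit{Step 4: averaging over the signs.} We finish in the manner of Assouad's lemma. Let $d=\epsilon\log(9/8)$ and
\begin{align*}
A_{i,\sigma}=A_i\cap\{|\hat\lambda-\lambda_\sigma|<d\}\in\cF_i\;.
\end{align*}
By Lemma \ref{lem:family}, $|\lambda_\sigma-\lambda_{\sigma^i}|=2d$, so $A_{i,\sigma}$ and $A_{i,\sigma^i}$ are disjoint subsets of $A_i$. By (\ref{eq:tv}),
\begin{align*}
\pr_\sigma(A_{i,\sigma})+\pr_{\sigma^i}(A_{i,\sigma^i})\le\pr_\sigma(A_i)+2^{-i}/4\;.
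\end{align*}
We average over $\sigma\in\{-1,1\}^{m+1}$ and sum over $i$. As $\sigma\mapsto\sigma^i$ is a bijection,
\begin{align*}
\frac2{2^{m+1}}\sum_\sigma\pr_\sigma\left(|\hat\lambda-\lambda_\sigma|<d\right)\le1+\frac12\;.
\end{align*}
Hence $\pr_\sigma(|\hat\lambda-\lambda_\sigma|\ge d)\ge1/4$ for some $\sigma$, where $d=c_0\log(9/8)\,n^{-r_m}$. \qed

\subsection{Proofs of Propositions \ref{prop:qs}--\ref{prop:trunc}}\label{sec:proof-qs}
We use two standard facts. First, given $U_{n:k+1}=t$, the $k$ pairs with $U_j<t$, taken in random order, are i.i.d.\ with the law of $(U,V)$ given $U<t$. Second, $\E[U_{n:k+1}^a]\le\{(k+\lceil a\rceil)/n\}^a$ for $a>0$, by the formula for the moments of a beta law and Jensen's inequality.

\begin{proof}[Proof of Proposition \ref{prop:qs}]
Condition on $U_{n:k+1}=t$. The variance is at most $1/k$. If $\beta>\rho$, Lemma \ref{lem:bias} with $z=0$ and $z'=1$ bounds the bias by $Kt^\rho$. If $\beta<\rho$, write $w\wedge1=\phi_{z,1}(w)+w\wedge z$. The bias is then at most $Kt^\rho z^{\beta-\rho}+z$, which equals $(K+1)t^{\rho'}$ for $z=t^{\rho'}$. It remains to integrate over $t$, and to note that $\rho'/(2\rho'+1)=r_1$ when $\beta<\rho$.
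\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
The first branch of (\ref{eq:example}) gives $U$ density one on $(0,1/q)$, and the second gives it density one on $(1/q,1)$. So $U$ is uniform, and $V=T(U)$ for a deterministic function $T$. Let $C_*$ be the distribution function of (\ref{eq:example}).

For $u\le1/q$ we have $C_*(u,v)=u\wedge(v^q/q)$. If $u\le v$, this is at most $u^\beta v^{q(1-\beta)}=\omega(u,v)$. If $v<u$, it is at most $v^{1+\rho}\le\omega(u,v)$. For $u>1/q$, (\ref{eq:omega}) gives $C_*(u,v)\le u\wedge v\le q^\rho\omega(u,v)$. Hence $P_*\in\cP$, with $R(u,v)=(1-p)(u\wedge v)$.

Let $\psi(u)=(u/T(u))\wedge1$, and note that $1-1/q=\rho'$. For $u\le1/q$ we have $\psi(u)=(qu)^{\rho'}/q$, and for $u>1/q$ we have $\psi(u)\ge u>1/q$. Thus $\psi(u)\ge u^{\rho'}/q$ on $(0,1)$.

Put $\psi_l=\psi(U_{n:l})$ and $\bar\psi=k^{-1}\sum_{l\le k}\psi_l$. Given $\boldsymbol U$, the summands of $\lqs_k$ are independent, and the $l$th equals $\psi_l$ with probability $p$ and $1$ otherwise. The conditional bias is $p\bar\psi$. The conditional variance is
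\begin{align*}
\frac{p(1-p)}{k^2}\sum_{l\le k}(1-\psi_l)^2\ge\frac{p^2(1-\bar\psi)^2}k\;.
\end{align*}
Treating the cases $\bar\psi\le1/2$ and $\bar\psi>1/2$ separately, we see that the conditional mean squared error is at least $p^2\{\bar\psi^2/2+1/(8k)\}$.

For $k/2\le l\le k$, Markov's inequality for the number of $U_j$ below $k/(4n)$ gives $\pr(U_{n:l}\le k/(4n))\le1/2$. Therefore $\E[\bar\psi]\ge(4q)^{-1}\{k/(4n)\}^{\rho'}$. This proves the bound on the bias. It also shows that the mean squared error is at least $c\{(k/n)^{2\rho'}+k^{-1}\}$, which is at least $cn^{-2r_1}$ for every $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trunc}]
Condition on $U_{n:k+1}=t$. If $U<t$ and $W\ge z$, then $V<t/z$. So $\hat\lambda_{k,z}$ is the mean of $k$ independent copies of
\begin{align*}
\xi=\phi_{z,1}(W)+z\ind{V<t/z}\in[0,1]\;,
\end{align*}
drawn given $U<t$. By (\ref{eq:R}), $\lambda=\E[\phi_{z,1}(Z)]+zR(1,1/z)$. Lemma \ref{lem:bias} and (\ref{eq:Delta}) yield
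\begin{align*}
\left|\E[\xi\mid U<t]-\lambda\right|\le Kt^\rho z^{-\rho}+\frac zt|\Delta(t,t/z)|\le K(t/z)^\rho\;.
\end{align*}
This proves the risk bound.

Next, $\xi^2=\{(W\wedge1)\vee z\}^2-z^2+z^2\ind{V<t/z}$. Hence, as $t\to0$,
\begin{align*}
\E[\xi^2\mid U<t]&\to\E\left[\{(Z\wedge1)\vee z\}^2-z^2+z(z\wedge Z)\right]\\
&=\E[(Z\wedge1)^2]+\E[Z(z-Z)_+]\;.
\end{align*}
If $k=o(n^{2r_\infty})$, then $\sqrt k\,U_{n:k+1}^\rho\to0$ in probability. The conditional bias is thus negligible, and the central limit theorem for bounded triangular arrays, applied conditionally, completes the proof.
\end{proof}

\section{Additional comments and future research}\label{sec:comments}
\begin{enumerate}
\item The lower bounds hold in every model that contains $\cP$, and so also when the margins or $\alpha$ are unknown. The upper bounds are proved here only for known Pareto margins.
\item Theorem \ref{theo:main}(i) extends to the conditional tail distribution $\lim_{x\to\infty}\pr(Y>yx\mid X>x)=R(1,y^{-\alpha})$ at any fixed $y\ge1$, with $c$ replaced by $cy^{-\alpha}$. Indeed, (\ref{eq:Rsigma}) gives $R_\sigma(1,y^{-\alpha})=y^{-\alpha}\lambda_\sigma$.
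\item It is essential that all levels refer to the same component. We have
\begin{align*}
\ind{U<t,V<t}=\ind{U<t,W>1}+\ind{V<t,W\le1}\;,
\end{align*}
so the ratios above one level of $X$, together with those above the same level of $Y$, determine the number of joint exceedances.
\item The minimax rate for $m$ levels in the boundary case $\beta=\rho\le1$ is not determined here. Estimators based on ratios of ranks are not covered by Definition \ref{def:level} either.
\item Estimators of the spectral tail process of a time series are also built from ratios above a single level \cite{DSW,DJN}. They use several lags at once, in both directions of time. In view of comment 3, it would be interesting to know which of them escape the loss found here.
\end{enumerate}

\end{document}
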